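# Conjugate Phase Retrieval from Two Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited signal $f$ is determined up to phase and conjugation by $|f|$ and $|f'|$, and also by $|f|$ and $|f(\cdot+b)-f|$ for small $b$. We ask which other pairs of real filters have this property. For bandlimited signals of polynomial growth we give a necessary and sufficient condition on the two symbols. A slightly weaker condition is sufficient in Paley-Wiener space. As a consequence, any two filters that pass the zero frequency, and are not proportional up to a translation, do conjugate phase retrieval on a small enough band. We also show that $|f|$ and two generic structured convolutions suffice, however many shifts are used. Finally, we prove that $|f|$ and $|f''|$ do conjugate phase retrieval in Paley-Wiener space, although they fail for trigonometric polynomials.

## 1. Introduction

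The modulus of the output of a real filter does not change when the input is conjugated or multiplied by a unimodular constant. Conjugate phase retrieval asks for measurements that have no other ambiguity. One filter is never enough, and two particular pairs are known to work. Our aim is to find all pairs that work.

Let $\mathcal B_\gamma$ be the space of functions $f(z)=\langle \hat f,e^{iz\xi}\rangle$, where $\hat f$ is a distribution supported in $[-\gamma,\gamma]$. The Paley-Wiener space is $PW_\gamma=\mathcal B_\gamma\cap L^2(\mathbb R)$. Put $f^\sharp(z)=\overline{f(\bar z)}$, and write $f\sim g$ if $f=\lambda g$ or $f=\lambda g^\sharp$ with $|\lambda|=1$.

Let $D=-i\,d/dz$. A *filter* is an operator $m(D)$ whose symbol $m$ is entire and satisfies $m(-\xi)=\overline{m(\xi)}$ on $\mathbb R$. Examples are derivatives, Gaussian smoothing, and the *structured convolutions*
$$\vec v*f=\sum_{k=0}^{K-1}v_kf(\cdot+b_k),\qquad v_k,b_k\in\mathbb R .$$
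Filters $m_1,\dots,m_M$ *do conjugate phase retrieval* on a space if, for $f,g$ in that space,
$$|m_j(D)f|=|m_j(D)g|\ \text{ on }\mathbb R\quad(j=1,\dots,M)\tag{1}$$
implies $f\sim g$. In $PW_\gamma$ it is enough to know (1) on a set of sampling for $PW_{2\gamma}$. We have two goals:

(a) decide from the symbols whether two filters do conjugate phase retrieval;

(b) use the answer to reduce the number of structured convolutions needed in $PW_\gamma$, and to treat higher derivatives.

The starting point is a result of McDonald [13], in the form used in [4].

**Theorem A.** *Let $f,g\in PW_\gamma$ and $|f|=|g|$ on $\mathbb R$. If $|f'|=|g'|$, or if $|f(\cdot+b)-f|=|g(\cdot+b)-g|$ for some $0<b\le\pi/\gamma$, then $f\sim g$.*

Lai, Littmann and Weber [10] used it to show that structured convolutions do conjugate phase retrieval when the shifts generate a dense enough group and the coefficient vectors do conjugate phase retrieval on $\mathbb C^K$. With real coefficients this takes at least $2K-1$ filters. Later work on conjugate phase retrieval [3, 4, 8] is also built on first differences or first derivatives. For ordinary phase retrieval, the two-filter theorems of [12, 14, 15] concern symbols whose quotient is a real exponential. We know of no earlier criterion for general pairs.

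Our method looks at the edge of the spectrum. This idea appears in optics, where defocused images are inverted starting from the edge of the aperture [7]. It also appears in finite dimensions, where one uses the fact that the outermost nonzero diagonal of a low-rank matrix is sparse [5, 9]. A general $\hat f$ has no value at its edge, so we will instead translate $f$ far into the lower half-plane and pass to a limit.

## 2. Conjugate Phase Retrieval from Filters

Subsection 2.1 collects the estimates needed for this limit, and Subsection 2.2 proves the criterion. Subsections 2.3 and 2.4 treat structured convolutions and derivatives.

### 2.1. Preliminary Results

Throughout this subsection, $F$ is a nonzero element of some $\mathcal B_\gamma$, and $\sigma(F)=\max\operatorname{supp}\hat F$. Choose $c>0$ and an integer $N\ge0$ so that
$$G_F(z)=c\,(z-i)^{-N}e^{-i\sigma(F)z}F(z)$$
satisfies $\log|G_F|\le-1$ in the lower half-plane. If $F\in L^2$ we take $N=0$. By the Paley-Wiener-Schwartz theorem $G_F$ has mean type zero, so the following classical result applies ([1, §7.2], [2, Theorem 10]).

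**Theorem B.** *For every $\theta\in(0,\pi)$ we have $\limsup_{r\to\infty}r^{-1}\log|G_F(re^{-i\theta})|=0$, and for almost every $\theta$ this is a limit. Moreover, $\int_0^\pi\log|G_F(re^{-i\theta})|\sin\theta\,d\theta=o(r)$.*

In particular, $\sigma$ is additive on products and extends to quotients.

For $R\ge1$, let $\Delta_R=\{|z+iR|<R/2\}$ and let $\operatorname{av}_R$ denote the area average over $\Delta_R$. Let $Z_F(R)$ be the list of zeros of $F$ in $\{|z+iR|<3R/4\}$, with multiplicity, and let $n_F(R)$ be their number. Define
$$\Phi_F(R)=-\operatorname{av}_R\log|G_F|,\qquad \Theta_F(z)=\frac{\Phi_F(R)}R+\sum_{a\in Z_F(R)}\frac1{|z-a|},\qquad \lambda_F=\frac{DF}F-\sigma(F).$$
Theorem B gives $1\le\Phi_F(R)=o(R)$.

**Lemma 1.** *With constants independent of $R$:*

1. *$n_F\le C\Phi_F$ and $\operatorname{av}_R\Theta_F^{3/2}\le C(\Phi_F/R)^{3/2}$;*
2. *$|D^j\lambda_F|\le C_j\Theta_F^{j+1}$ on $\Delta_R$, for $j\ge0$;*
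3. *$|e^{-i\sigma(F)w}F(z+w)/F(z)|\le e^{C\Theta_F(z)|w|}$ whenever $z,z+w\in\Delta_R$ and $F(z)\ne0$.*

*Proof.* Divide $G_F$ by the Blaschke factors $(z-a)/(z-\bar a)$, $a\in Z_F(R)$. The quotient $G$ satisfies $|G|\le1$. On $\Delta_R$ each factor has modulus at most an absolute constant less than $1$, so $n_F\le C\Phi_F$. Minkowski's inequality gives the rest of item 1.

The function $-\log|G|$ is nonnegative and harmonic in $\{|z+iR|<3R/4\}$, and is at most $\Phi_F$ at the center. By Harnack's inequality, on $\Delta_R$ we can therefore write
$$e^{-i\sigma(F)z}F(z)=e^{h(z)}\prod_{a\in Z_F(R)}(z-a),\qquad |h^{(j)}|\le C_j\Phi_FR^{-j}\quad(j\ge1).$$
Item 2 follows by differentiation. Item 3 follows from $|1+w/(z-a)|\le e^{|w|/|z-a|}$. ∎

We say that entire functions $\phi_n$ converge *tamely* if they converge locally uniformly and $|\phi_n(w)|\le Ce^{A|w|}$ with $A,C$ independent of $n$. Cauchy's estimates then give $|D^k\phi_n(w)|\le Ce^{A|w|}(eA)^k$. Hence $m(D)\phi_n\to m(D)\lim\phi_n$ pointwise for every entire $m$.

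**Lemma 2.** *Given finitely many functions $F$, there are points $z_n\in\Delta_n$ such that each of the functions satisfies*
$$\log|F(z_n)|=\sigma(F)\,|\operatorname{Im}z_n|+o(n),\qquad \frac{F(z_n+w)}{F(z_n)}\to e^{i\sigma(F)w}\ \text{ tamely}.$$

We call such a sequence *good* for these functions.

*Proof.* Take $R=n$. The positive function $\sum_F(\Theta_F-n^{-1}\log|G_F|)$ has average $o(1)$ over $\{|z+in|<n/4\}$. Let $z_n$ be a point of this disc where it is at most its average. This gives the first assertion.

For $|w|<n/4$, Lemma 1 bounds $e^{-i\sigma(F)w}F(z_n+w)/F(z_n)$ by $e^{o(1)|w|}$. By the theorems of Montel and Liouville, these functions tend to $1$ locally uniformly. For $|w|\ge n/4$, the exponential bound follows from the exponential type of $F$ and $|F(z_n)|\ge e^{-Cn}$. ∎

The next lemma extends this from one function to a finite-dimensional space $E$. Its proof is in the Appendix. Write $\Sigma(E)=\{\sigma(F):0\ne F\in E\}$.

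**Lemma 3.** *Let $F_1,\dots,F_r$ be a basis of $E\subset\mathcal B_\gamma$. Let $W_j$ be the Wronskian of $F_1,\dots,F_j$ with respect to $D$, let $W_0=1$, and put $\xi_j=\sigma(W_j)-\sigma(W_{j-1})$.*

1. *Each $\xi_j$ belongs to $\Sigma(E)$.*
2. *Let $(z_n)$ be good for $W_1,\dots,W_r$. Suppose that $\phi_n(\cdot-z_n)\in E$ and that $D^a\phi_n(0)$ converges for $0\le a<r$. Then $\phi_n$ converges tamely to a solution of $\prod_j(D-\xi_j)\phi=0$.*

### 2.2. A Criterion for Conjugate Phase Retrieval

The product $m(\mu+\nu)m(\mu-\nu)$ is even in $\nu$, so there is an entire curve $\Gamma_\mu$ in $\mathbb C^M$ with
$$\Gamma_\mu(\nu^2)=\big(m_j(\mu+\nu)\,m_j(\mu-\nu)\big)_{j=1}^M .$$
Let $\Gamma_\mu[\tau,\tau']=(\Gamma_\mu(\tau)-\Gamma_\mu(\tau'))/(\tau-\tau')$, which means the derivative when $\tau=\tau'$.

**Definition 1.** The filters *separate at* $\mu\in[0,\gamma]$ if $\Gamma_\mu(\tau)$ and $\Gamma_\mu[\tau,\tau']$ are linearly independent over $\mathbb C$ for all $\tau,\tau'\in[0,(\gamma-\mu)^2]$.

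For two filters, this says that one explicit $2\times2$ determinant has no zero.

**Theorem 1.**

1. *Two filters do conjugate phase retrieval on $\mathcal B_\gamma$ if and only if they separate at every $\mu\in[0,\gamma]$. The condition is sufficient for any number of filters.*
2. *Any number of filters that separate at every $\mu\in(0,\gamma]$ do conjugate phase retrieval on $PW_\gamma$.*

To a pair of signals we attach the symmetric kernel
$$\mathcal K(x,y)=f(x)f^\sharp(y)+f^\sharp(x)f(y)-g(x)g^\sharp(y)-g^\sharp(x)g(y).$$
Two families of plane vectors with the same inner products differ by an orthogonal map. Hence $\mathcal K\equiv0$ if and only if $f\sim g$. Equation (1) is equivalent to
$$\big(m_j(D_x)m_j(D_y)\mathcal K\big)(z,z)=0\qquad(z\in\mathbb C,\ j=1,\dots,M).\tag{2}$$

We will compare $\mathcal K$ with model kernels. Let $S_s(x)=\sin(sx)/s$ and $S_0(x)=x$. If $\tau=(s+t)^2$ and $\tau'=(s-t)^2$, the divided difference of $\cos(\sqrt\tau x)$ at $\tau,\tau'$ is $-\frac12S_s(x)S_t(x)$. Thus the even solutions of $(D^2-\tau)(D^2-\tau')\kappa=0$ are
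$$\kappa(x)=\alpha\cos(\sqrt\tau x)-\tfrac\beta2S_s(x)S_t(x).\tag{3}$$
Expanding the cosine into exponentials shows that
$$e^{i\mu(x+y)}\kappa(x-y)\ \text{ satisfies (2)}\iff \alpha\Gamma_\mu(\tau)+\beta\Gamma_\mu[\tau,\tau']=0.\tag{4}$$

*Proof of sufficiency in Theorem 1.* Suppose that $f\not\sim g$ satisfy (1). Apply Lemma 3 to $E=\operatorname{span}(f,f^\sharp,g,g^\sharp)$, of dimension $r\le4$, and let $E_\infty=\ker\prod_j(D-\xi_j)$. For $0\le a,b<r$ put
$$\mathcal K_{ab}(z)=(D_x^aD_y^b\mathcal K)(z,z).$$
At a point where $W_r\ne0$, these numbers determine $\mathcal K\in E\otimes E$. So the functions $\mathcal K_{ab}$ are not all zero.

Let $2\mu$ be the largest $\sigma(\mathcal K_{ab})$ among the nonzero ones. Each $\mathcal K_{ab}$ is a constant multiple of a real function, so its spectrum is symmetric and $\mu\ge0$. If $f,g\in PW_\gamma$, then $\mathcal K_{ab}\in L^2$ and $\mu>0$.

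Take $(z_n)$ good for the $W_j$ and the nonzero $\mathcal K_{ab}$, and let $c_n=\max_{a,b}|\mathcal K_{ab}(z_n)|$. Along a subsequence, $\mathcal K_{ab}(z_n)/c_n\to\alpha_{ab}$, and these limits are not all zero. By Lemma 2, $\alpha_{ab}=0$ unless $\sigma(\mathcal K_{ab})=2\mu$. Therefore
$$\mathcal K_{ab}(z_n+w)/c_n\to\alpha_{ab}e^{2i\mu w}.\tag{5}$$

Let $\phi_{a,n}$ be the basis of the translated space $E(z_n+\cdot)$ with $D^b\phi_{a,n}(0)=\delta_{ab}$. By Lemma 3 it converges tamely to a basis $\phi_a$ of $E_\infty$. Hence
$$\frac{\mathcal K(z_n+x,z_n+y)}{c_n}=\sum_{a,b}\frac{\mathcal K_{ab}(z_n)}{c_n}\phi_{a,n}(x)\phi_{b,n}(y)\ \longrightarrow\ \mathcal K_\infty(x,y)=\sum_{a,b}\alpha_{ab}\phi_a(x)\phi_b(y).$$
The limit is nonzero and symmetric, and it satisfies (2).

For fixed $w$, both $\mathcal K_\infty(x+w,y+w)$ and $e^{2i\mu w}\mathcal K_\infty(x,y)$ lie in $E_\infty\otimes E_\infty$. By (5) they have the same initial data at the origin, so they are equal. It follows that
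$$\mathcal K_\infty(x,y)=e^{i\mu(x+y)}\kappa(x-y),$$
where $\kappa\ne0$ is even and $e^{i\mu x}\kappa(x)\in E_\infty$.

Thus $\kappa$ is an exponential polynomial with at most four frequencies $\nu$, counted with multiplicity. They are symmetric about $0$, and $\mu\pm\nu\in\Sigma(E)\subset[-\gamma,\gamma]$. So $\mu\le\gamma$, and $\kappa$ has the form (3) with $\tau,\tau'\in[0,(\gamma-\mu)^2]$. By (4), the filters do not separate at $\mu$. ∎

For the converse, we must turn a complex model kernel into a real kernel that comes from two signals. This is where $M=2$ is used.

*Proof of necessity in Theorem 1.* Suppose that separation fails at $\mu$ for $\tau=(s+t)^2$ and $\tau'=(s-t)^2$, where $s\ge t\ge0$.

If $\Gamma_\mu(\tau)=0$, then each $m_j$ has a zero $\eta_j\in[-\gamma,\gamma]$. The inequivalent signals $\cos\eta_1x\pm\cos\eta_2x$ then satisfy (1). So we may assume that (4) holds for some $\kappa$ with $\beta\ne0$.

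Let $[\cdot,\cdot]$ be the symmetric bilinear form on $2\times2$ matrices with $[X,X]=\det X$. Put
$$J_s=\begin{pmatrix}0&1\\-s^2&0\end{pmatrix},\qquad Z(x)=e^{i\mu x}\,e^{xJ_s}\begin{pmatrix}a&0\\0&d\end{pmatrix}e^{xJ_t^T}.$$
The flow $X\mapsto e^{xJ_s}Xe^{xJ_t^T}$ preserves the determinant, and its generator has eigenvalues $i(\pm s\pm t)$. Hence $[Z(x),Z(y)]=e^{i\mu(x+y)}\kappa_0(x-y)$ with $\kappa_0$ of the form (3). A computation gives
$$\kappa_0(0)=ad,\qquad \kappa_0''(0)+(s^2+t^2)\kappa_0(0)=d^2+s^2t^2a^2 .$$
We can choose $a,d\in\mathbb C$ so that $\kappa_0=\kappa$. If $t>0$, this amounts to prescribing the two numbers $(d\pm sta)^2$. If $t=0$, it is possible because $\kappa''(0)+s^2\kappa(0)=-\beta\ne0$.

By (4), $\det m_j(D)Z=0$ for $j=1,2$. Since $m_j(D)Z$ solves the same constant-coefficient system as $Z$, there are $\vec p_j,\vec q_j\in\mathbb C^2$ with
$$m_j(D)Z(x)=e^{i\mu x}\,(e^{xJ_s}\vec p_j)(e^{xJ_t}\vec q_j)^T .$$
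Now $e^{xJ_s}\vec p_1=\cos(sx)\vec p_1+S_s(x)J_s\vec p_1$. So there is $A\in GL_2(\mathbb C)$ such that $Ae^{xJ_s}\vec p_1$ is a complex multiple of a real vector for every real $x$. Indeed, if $\vec p_1$ and $J_s\vec p_1$ are independent, send them to the standard basis; otherwise make $A\vec p_1$ real. Choose $B$ in the same way for $e^{xJ_t}\vec q_2$, and set
$$X(x)=\operatorname{Re}\big(e^{i\theta}AZ(x)B^T\big).$$

Filters commute with taking real parts. Thus at each $x$ the columns of $m_1(D)X$ are multiples of one vector, and so are the rows of $m_2(D)X$. Both matrices are therefore singular. Also,
$$[X(x),X(y)]=\tfrac12\operatorname{Re}\big(e^{2i\theta}\det(AB)\,[Z(x),Z(y)]\big)+\text{terms independent of }\theta ,$$
so we may fix $\theta$ for which this kernel is not identically zero.

Finally, define $f=f_1+if_2$ and $g=g_1+ig_2$ by
$$X=\begin{pmatrix}f_1+g_1&g_2-f_2\\ g_2+f_2&f_1-g_1\end{pmatrix}.$$
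Their frequencies are among $\pm\mu\pm s\pm t$, so $f,g\in\mathcal B_\gamma$. We have $|m_j(D)f|^2-|m_j(D)g|^2=\det m_j(D)X=0$, while $\mathcal K(x,y)=2[X(x),X(y)]\not\equiv0$. ∎

The proof shows that if two filters confuse any inequivalent signals in $\mathcal B_\gamma$, then they confuse two exponential polynomials with at most eight frequencies.

**Example 1.** Let $m_1=1$. For $m_2=i\xi$ we get $\Gamma_\mu(\tau)=(1,\tau-\mu^2)$. For $m_2=e^{ib\xi}-1$ we get
$$\Gamma_\mu(\tau)=\big(1,\ 1+e^{2ib\mu}-2e^{ib\mu}\cos b\sqrt\tau\big).$$
So Theorem 1 contains Theorem A.

### 2.3. Specific Filters and Structured Convolutions

**Corollary 1.**

1. *If $m_1$, $m_2$ and $(\log|m_2/m_1|)''$ have no zeros in $[-\gamma,\gamma]$, then the pair does conjugate phase retrieval on $\mathcal B_\gamma$.*
2. *If $m_1(0)m_2(0)\ne0$ and $m_2/m_1$ is not of the form $ce^{ib\xi}$ with $b,c\in\mathbb R$, then the pair does conjugate phase retrieval on $PW_\gamma$ for all small $\gamma$.*

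In the case excluded from item 2, the second measurement only repeats the first.

*Proof.* Let $\psi=\log(m_2/m_1)$ and $\Psi(\nu^2)=\psi(\mu+\nu)+\psi(\mu-\nu)$. Then $\Gamma_\mu$ is a nonvanishing multiple of $(1,e^\Psi)$, and
$$\Psi[(s+t)^2,(s-t)^2]=\frac14\int_{-1}^1\!\int_{-1}^1\psi''(\mu+su+tv)\,du\,dv .$$
Separation holds if the real part of this integral never vanishes. This proves item 1.

In item 2, $\psi''\not\equiv0$. Its real part is even and its imaginary part is odd. If the real part is not identically zero, it has a fixed sign on a punctured neighborhood of $0$, and the same argument applies for $\mu>0$. Otherwise $\operatorname{Im}\psi''$ is odd and strictly monotone near $0$, so the integral is nonzero for $\mu>0$. For small $\gamma$ the oscillation of $\Psi$ is less than $2\pi$, and separation follows. ∎

**Example 2.** The moduli of $f$ and of one Gaussian smoothing of $f$ do conjugate phase retrieval on every $\mathcal B_\gamma$.

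**Example 3.** For $K\ge2$ and $b>0$, the two measurements
$$|f(x)|,\qquad |f(x)+f(x+b)+\dots+f(x+(K-1)b)|$$
do conjugate phase retrieval on $\mathcal B_\gamma$ exactly when $Kb\gamma<2\pi$. In that range, $\log|m_2|=\sum_{l=1}^{K-1}\log|2\sin(b\xi/2-\pi l/K)|$ has negative second derivative. Outside it, separation fails at $\mu=0$, because $\Gamma_0'(\tau)=0$ at $\sqrt\tau=2\pi/(Kb)$.

For arbitrary shifts, the number of filters can also be taken independent of $K$.

**Theorem 2.** *Let $b_0,\dots,b_{K-1}$ be distinct real numbers, and suppose that there is no $b>1$ for which all differences $b_k-b_l$ lie in $b\mathbb Z$. Then for almost every $(\vec u,\vec v)\in\mathbb R^K\times\mathbb R^K$, the measurements $|f|$, $|\vec u*f|$, $|\vec v*f|$ do conjugate phase retrieval on $PW_\pi$.*

The hypothesis is necessary. If such a $b$ exists, take $h\in PW_{\pi-\pi/b}$ with $h,h^\sharp$ independent. No structured convolution with these shifts distinguishes the inequivalent signals $he^{\pm i\pi x/b}$.

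*Proof.* Since one filter is the identity, separation fails at $(\mu,s,t)$ exactly when $\vec u$ and $\vec v$ are both zeros of the quadratic form
$$Q(\vec v)=\sum_{k\ne l}Q_{kl}v_kv_l,\qquad Q_{kl}=e^{i\mu(b_k+b_l)}S_s(b_k-b_l)S_t(b_k-b_l).$$
Here $\mu>0$, $s,t\ge0$ and $\mu+s+t\le\pi$. We discard vectors with a zero coordinate. Form a graph by joining $k$ and $l$ when $Q_{kl}\ne0$.

The conditions $S_s(b_k-b_l)=0$ and $S_t(b_k-b_l)=0$ define two equivalence relations on the indices. Each has at least two classes, because $s,t<\pi$. So some pair of indices is inequivalent under both. Hence $Q\ne0$, and its real zero set has dimension at most $K-1$.

Call $\rho\in(0,\pi]$ *special* if $\rho(b_k-b_l)\in\pi\mathbb Z$ for some $k\ne l$. There are finitely many special numbers. We claim that if $\mu<\pi$ and at most one of $\mu,s,t$ is special, then the zero set has dimension at most $K-2$.

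For $K=2$ the zero set is empty, so let $K\ge3$. If the claim fails, $\operatorname{Re}Q$ and $\operatorname{Im}Q$ have a common factor other than a coordinate. There are then two cases:

- $Q$ is a complex multiple of a real form. One of $s,t$ is not special, so the graph is complete multipartite and contains a path $k,l,k'$. The ratio $Q_{kl}/Q_{k'l}$ is real for every such path.
- $Q=\ell\ell'$, where $\ell$ is a real linear form involving at least two coordinates $k,k'$. As $Q$ has zero diagonal, $\ell$ and $\ell'$ involve disjoint sets of coordinates. The graph is bipartite, and $Q_{kl}/Q_{k'l}$ is real for every coordinate $l$ of $\ell'$.

In either case $\mu(b_k-b_{k'})\in\pi\mathbb Z$, so $\mu$ is special. Then neither $s$ nor $t$ is special, and the graph is complete. This rules out the second case. In the first case it puts all differences in $(\pi/\mu)\mathbb Z$, contrary to the hypothesis. The claim follows.

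The parameters not covered by the claim lie on finitely many lines. So the semianalytic set of all $(\mu,s,t,\vec u,\vec v)$ with $Q(\vec u)=Q(\vec v)=0$ has dimension at most
$$\max\{3+2(K-2),\ 1+2(K-1)\}=2K-1 .$$
Its projection to $\mathbb R^{2K}$ has measure zero, and Theorem 1 applies outside that projection. ∎

### 2.4. Conjugate Phase Retrieval Using Higher Derivatives

The pair $(1,\xi^2)$ fails the separation condition, even for $\mu>0$. For instance,
$$f=4e^{ix}+e^{6ix},\qquad g=4e^{-3ix}+e^{2ix}$$
satisfy $|f|=|g|$ and $|f''|=|4+36e^{5ix}|=|36+4e^{5ix}|=|g''|$. Dilation moves this example into any band. Nevertheless, there is no such example in $L^2$.

**Theorem 3.** *Let $f,g\in PW_\gamma$ satisfy $|f|=|g|$ and $|f^{(k)}|=|g^{(k)}|$ on $\mathbb R$.*

1. *If $k=2$, then $f\sim g$.*
2. *If $k\ge3$ and $0\notin\operatorname{supp}\hat f$, then $f\sim g$.*

The proof goes one order beyond that of Theorem 1. For nonzero $F\in PW_\gamma$, the Cauchy-Schwarz inequality gives $|G_F(z)|\le C|\operatorname{Im}z|^{-1/2}$ in the lower half-plane. Hence
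$$\Phi_F(R)\to\infty .\tag{6}$$
Also, by Fubini's theorem $\Phi_F$ is locally absolutely continuous, with
$$\Phi_F'(R)=-\operatorname{av}_R\operatorname{Re}\big(iz\lambda_F(z)/R\big).\tag{7}$$
We will contradict (6) by means of the next lemma.

**Lemma 4.** *Let $\Phi>0$ be locally absolutely continuous, with $\Phi(R)=o(R)$. Suppose that $\Phi'\le C(\Phi/R)^{3/2}+\varepsilon(R)\Phi$ for large $R$, where $\varepsilon\ge0$ is integrable. Then $\Phi$ is bounded as $R\to\infty$.*

*Proof.* We have $(\log\Phi)'\le C\Phi^{1/2}R^{-3/2}+\varepsilon$. The first term is eventually at most $1/(2R)$, so $\Phi=O(R^{1/2})$. This in turn makes the first term integrable. ∎

*Proof of Theorem 3.* Suppose that $f\not\sim g$. Then $f\ne0$, the functions $g/f$ and $g^\sharp/f$ are nonconstant, and
$$\begin{pmatrix}f&g\\g^\sharp&f^\sharp\end{pmatrix}=f\begin{pmatrix}1\\g^\sharp/f\end{pmatrix}\begin{pmatrix}1&g/f\end{pmatrix}.$$
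This matrix and its $k$th derivative are singular. Both properties survive multiplication on either side by constant invertible matrices.

Choose a basis $u_1,u_2$ of $\operatorname{span}(1,g^\sharp/f)$, with $\sigma(u_1)>\sigma(u_2)$ unless $\sigma$ is constant on the nonzero elements of this space. Choose a basis $v_1,v_2$ of $\operatorname{span}(1,g/f)$ in the same way. The nonzero functions
$$X_1=fu_1v_1,\quad X_2=fu_1v_2,\quad X_3=fu_2v_1,\quad X_4=fu_2v_2$$
span $E=\operatorname{span}(f,f^\sharp,g,g^\sharp)$ and satisfy
$$X_1X_4=X_2X_3,\qquad D^kX_1\,D^kX_4=D^kX_2\,D^kX_3 .\tag{8}$$
Write $\sigma_j,\lambda_j,\Phi_j,\Theta_j$ for the quantities attached to $X_j$. Exchanging $g$ and $g^\sharp$ if necessary, we have
$$(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(\mu+s+t,\ \mu+s-t,\ \mu-s+t,\ \mu-s-t),\qquad s\ge t\ge0 .$$
Moreover, $\sigma_1\ge\max(\sigma(f),\sigma(f^\sharp))>0$.

Put $p=X_3/X_1$ and $q=X_2/X_1$. The Wronskian $X_1^2Dq$ of $X_1,X_2$ has $\sigma\le\sigma_1+\sigma_2$, and Lemma 3 forces equality. Thus $\sigma(Dq)=-2t$, and likewise $\sigma(Dp)=-2s$.

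By (8), the kernel
$$X_1(x)X_1(y)\,(p(x)-p(y))\,(q(x)-q(y))$$
satisfies (2) for the $k$th derivative. Translate it along a sequence $(z_n)$ that is good for $X_1$, $X_1^2Dp$ and $X_1^2Dq$, and divide by $(X_1^2p'q')(z_n)$. The result converges locally uniformly to $e^{i\mu(x+y)}S_s(x-y)S_t(x-y)$. By (4), the divided difference of $(\mu^2-\tau)^k$ at $(s\pm t)^2$ vanishes, that is,
$$\sum_{j=0}^{k-1}(\sigma_1\sigma_4)^j(\sigma_2\sigma_3)^{k-1-j}=0 .$$
The $\sigma_j$ are real, $\sigma_1>0$, and $\sigma_2\sigma_3-\sigma_1\sigma_4=4st\ge0$. This leaves two cases.

*Case 1: $k$ is even and $\sigma_2\sigma_3=-\sigma_1\sigma_4>0$.* Here $\sigma_4<0<\sigma_1$, while $\sigma_2,\sigma_3$ lie strictly between $\sigma_4$ and $\sigma_1$ and have the same sign. So some real number $c$ strictly separates $\{1/\sigma_1,1/\sigma_4\}$ from $\{1/\sigma_2,1/\sigma_3\}$.

Let $\Theta=\sum_j\Theta_j$. Where $\Theta\le1$, Lemma 1 gives $D^kX_j/X_j=\sigma_j^k+k\sigma_j^{k-1}\lambda_j+O(\Theta^2)$. The two equations in (8) then yield
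$$\lambda_1+\lambda_4-\lambda_2-\lambda_3=0,\qquad \frac{\lambda_1}{\sigma_1}+\frac{\lambda_4}{\sigma_4}-\frac{\lambda_2}{\sigma_2}-\frac{\lambda_3}{\sigma_3}=O(\Theta^2).$$
Subtracting $c$ times the first from the second gives $\sum_jc_j\lambda_j=O(\Theta^2)$, where every $c_j=|1/\sigma_j-c|$ is positive.

Where $\Theta>1$, the same sum is $O(\Theta)$. It is therefore $O(\Theta^{3/2})$ on all of $\Delta_R$. By (7) and Lemma 1, the function $\Phi=\sum_jc_j\Phi_j$ satisfies $\Phi'\le C(\Phi/R)^{3/2}$. Lemma 4 now contradicts (6).

*Case 2: $t=0$ and $\sigma_3=\sigma_4=0$.* By our choice of $v_1,v_2$, every nonzero element of $E_-=\operatorname{span}(X_3,X_4)$ has spectrum contained in $[-\gamma,0]$ and containing $0$. The space $E_-^\sharp\subset E$ is orthogonal to $E_-$, so $E=E_-\oplus E_-^\sharp$. Hence $0\in\operatorname{supp}\hat f$. This proves item 2.

Now let $k=2$. The Wronskian $W=X_3^2Dq$ of $X_3,X_4$ lies in $PW_{2\gamma}$ and has $\sigma(W)=0$. Using the identity $D^2(Xq)-qD^2X=D(X^2Dq)/X$, we can rewrite (8) as
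$$\lambda_W\Big(\frac{D^2X_1}{X_1}-\frac{D^2X_3}{X_3}\Big)=2\,\frac{D^2X_3}{X_3}\Big(\frac{DX_1}{X_1}-\frac{DX_3}{X_3}\Big).$$
Fix a small $\delta>0$, and let $\Omega=\{z\in\Delta_R:\Theta_1+\Theta_3>\delta\}$. Off $\Omega$, the bracket on the left is close to $\sigma_1^2$, and $D^2X_3/X_3=O(\Theta_3^2)$. Hence
$$|\lambda_W|\le C\Theta_3^{3/2}\quad\text{on }\Delta_R\setminus\Omega .\tag{9}$$

To handle $\Omega$, put $n=n_{X_1}+n_{X_3}$ and recall that $\int_\Omega|z-a|^{-1}\le2\sqrt{\pi|\Omega|}$ for every $a$. For large $R$, the sum of $|z-a|^{-1}$ over these $n$ zeros exceeds $\delta/2$ on $\Omega$. Integrating over $\Omega$ gives $\sqrt{|\Omega|}\le Cn$. By Lemma 1,
$$\int_\Omega|\lambda_W|\le C\int_\Omega\Theta_W\le C\Phi_W\sqrt{|\Omega|}\le C\Phi_W\,n .\tag{10}$$

Next, $X_4$ is bounded in the lower half-plane, so
$$|W|=|X_3X_4(\lambda_4-\lambda_3)|\le C|X_3|(\Theta_3+\Theta_4).$$
Taking logarithms and using Jensen's inequality gives $\Phi_3\le\Phi_W+C$. Together with (7), (9) and (10), this yields
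$$\Phi_W'\le C(\Phi_W/R)^{3/2}+C\,n(R)R^{-2}\,\Phi_W .$$
A zero $a$ counted by $n(R)$ satisfies $|\operatorname{Im}a|\asymp|a|\asymp R$. The Blaschke condition for $G_{X_1}$ and $G_{X_3}$ therefore gives $\int_1^\infty n(R)R^{-2}\,dR<\infty$. Again Lemma 4 contradicts (6). ∎

## 3. Appendix

### Limits of Finite-Dimensional Spaces

We use Cartan's minimum modulus theorem [11, Chapter I, Theorem 11] in the following form. There is an absolute constant $c$ such that every entire $H$ with $H(0)=1$ satisfies
$$\log|H(w)|\ge-c\log\max_{|z|=2eR}|H(z)|$$
for $|w|\le R$, outside discs whose radii sum to at most $R/100$.

**Lemma 5.** *Let $H,G,\phi$ be entire, with $H(0)=1$, $|\phi(0)|\le C$ and $|H(w)|,|G(w)|\le Ce^{A|w|}$. If $D(\phi/H)=G/H^2$, then $|\phi(w)|\le C'e^{A'|w|}$, where $A',C'$ depend only on $A,C$.*

*Proof.* There is $\rho=\rho(A,C)>0$ such that $|H|\ge1/2$ for $|w|\le\rho$. For each $R=2^j\rho$ with $j\ge1$, choose a circle about $0$ of radius in $[R/2,R]$ and a radial segment crossing $R/4\le|w|\le R$, both missing the exceptional discs.

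These circles and segments join $0$ to any point of the $j$th circle by a path of length $O(R)$ in $|w|\le R$. Along this path $|H|\ge e^{-A''(1+R)}$, with $A''$ depending only on $A,C$. Integrating $G/H^2$ bounds $\phi$ on the circle, and the maximum principle finishes the proof. ∎

*Proof of Lemma 3.* Let $L_j$ be the monic operator of order $j$ in $D$ that annihilates $F_1,\dots,F_j$. Thus $W_jL_jF$ is the Wronskian of $F_1,\dots,F_j,F$. With $\omega_j=W_j/W_{j-1}$ we have the classical factorization
$$L_jF=\omega_j\,D(L_{j-1}F/\omega_j).\tag{11}$$
Let $(z_n)$ be good for the $W_j$. By (11), the coefficients of the translated operator $L_{j,n}$ converge locally uniformly to those of $\prod_{l\le j}(D-\xi_l)$.

For item 1, Theorem B provides a ray in the lower half-plane along which $|\omega_l|=e^{(\xi_l+o(1))|\operatorname{Im}z|}$ for every $l$. Fix $j$ and put $\psi_{j-1}=\omega_j$. On the tail of the ray, solve
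$$D(\psi_{l-1}/\omega_l)=\psi_l/\omega_l\qquad(l=j-1,\dots,1),$$
integrating from infinity if $\xi_j<\xi_l$ and from a finite point otherwise. Inductively, $|\psi_l|\le e^{(\xi_j+o(1))|\operatorname{Im}z|}$.

By (11), $L_{j-1}\psi_0=\omega_j$ and $L_j\psi_0=0$. So $\psi_0$ is the restriction of a nonzero $F\in E$, and Theorem B gives $\sigma(F)\le\xi_j$. On the other hand,
$$|\omega_j(z_n)|=|L_{j-1}F(z_n)|\le C\sum_{a<j}|D^aF(z_n)|\le e^{\sigma(F)|\operatorname{Im}z_n|+o(n)} .$$
Hence $\xi_j=\sigma(F)$.

For item 2, let $H_{j,n}=W_j(z_n+\cdot)/W_j(z_n)$ and $\chi_{j,n}=H_{j,n}L_{j,n}\phi_n$. The functions $\chi_{j,n}$ are entire, and their values at $0$ are bounded. We have $\chi_{r,n}=0$ and $\chi_{0,n}=\phi_n$, and (11) becomes
$$D(\chi_{j-1,n}/H_{j,n})=H_{j-1,n}\,\chi_{j,n}/H_{j,n}^2 .$$
Applying Lemma 5 for $j=r,\dots,1$ gives $|\phi_n(w)|\le Ce^{A|w|}$ uniformly in $n$. Every subsequential limit solves $\prod_j(D-\xi_j)\phi=0$ with the same initial data, so the whole sequence converges. ∎

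### Concluding Remarks

The sufficiency proof also applies to $\mathbb R^d$-valued signals, taken up to orthogonal maps as in [6]. The kernel then has rank at most $2d$. The condition becomes that the values of $\Gamma_\mu$ at any $d$ nodes in $[0,(\gamma-\mu)^2]$ are independent, with derivatives used at repeated nodes.

Two questions remain open. Theorem 3 shows that separation is not necessary in $PW_\gamma$, and we have no exact criterion for that space. We also do not know whether the hypothesis $0\notin\operatorname{supp}\hat f$ can be removed from Theorem 3 when $k\ge3$.
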